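\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linear Convergence and Oracle Complexity of Policy Optimization
for Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double-loop policy gradient methods for robust Markov decision processes rely on an inner oracle, which returns the action values of a policy under a nearly worst-case transition kernel. Wang, Xu, Ho, and Petrik (2024) stated that their method finds an $\epsilon$-optimal policy with $\cO(\epsilon^{-1})$ oracle calls for every compact ambiguity set, and with $\cO(\log\epsilon^{-1})$ calls for $s$-rectangular sets. Both statements fail on a three-state example. We determine what the oracle does allow. With $S$ states, $A$ actions, discount factor $\gamma$, and any compact ambiguity set, $\cO\big(S^2A^2\log\frac{2}{(1-\gamma)\epsilon}\big)$ calls yield a policy whose robust cost exceeds the optimal value of the $s$-rectangular hull by at most $\epsilon$. This benchmark is sharp: going strictly below it can take $e^{\Omega(S)}$ calls. A second method has efficient iterations and uses $\cO(SA\log\epsilon^{-1})$ calls for fixed $\gamma$ and a uniform initial distribution, which is optimal for small $\epsilon$. For $s$-rectangular sets, both methods converge linearly to the global optimum. For these sets we also give a policy mirror descent method with the nearly optimal dimension-free rate $\tilde\cO(\epsilon^{-2})$, and we prove the subgradient dominance conjecture of Kitamura et al.\ (2026).
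\end{abstract}

\section{Introduction}\label{sec:intro}

The transition probabilities of a Markov decision process (MDP) are usually estimated, and a policy tuned to the estimates can do badly on the real system. A robust MDP (RMDP) guards against this by scoring each policy under the least favorable kernel in an \emph{ambiguity set} \citep{iyengar,nilim}. Dynamic programming applies when the set is $s$-rectangular, that is, when nature chooses the transitions out of different states independently \citep{wiesemann}.

Policy gradient methods ask less of the model. Their inner loop evaluates the current policy against a worst-case kernel, and their outer loop sees only the result. \citet{wang2024} proposed such a method, Double-Loop Robust Policy Mirror Descent (DRPMD). Write $H=1/(1-\gamma)$. Their main theorem states that DRPMD is $\epsilon$-optimal after $\cO(SH^2/\epsilon)$ iterations for every compact ambiguity set, and a companion theorem states a linear rate for $s$-rectangular sets. Neither is correct (Proposition~\ref{prop:cycle}). Moreover, \citet{kitamura} proved that $\epsilon$-optimality is NP-hard for general sets even when the inner problem is easy. For general $s$-rectangular sets, the best other policy gradient rate we know is $\tilde\cO(\epsilon^{-3})$ \citep{chenhuang}.

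Our goal is to find the best guarantee that any outer loop can give with the inner oracle of DRPMD, and the number of calls that it takes. The answer involves the optimal value $\hat\Phi$ of the RMDP over the smallest $s$-rectangular set that contains the ambiguity set. For $s$-rectangular problems, $\hat\Phi$ is the global optimum.

Our first and main contribution is linear convergence to this value for \emph{every} compact ambiguity set, with an inexact inner loop. We give two outer loops that return a stationary policy of robust cost at most $\hat\Phi+\epsilon$. They use at most
\[
61A\min\Big\{\frac{H}{\rho_{\min}}\log\frac{4H^2}{\epsilon},\ \frac{SH^2}{\epsilon}\Big\}
\qquad\text{and}\qquad
\Big\lceil S^2A^2\log\frac{6H^2}{\epsilon}\Big\rceil
\]
calls (Theorems~\ref{thm:level} and~\ref{thm:center}), where $\rho_{\min}$ is the smallest initial probability. The first has efficient iterations. The second is only known to be efficient in oracle calls, but its bound is logarithmic in the horizon as well and does not involve the initial distribution.

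Our second contribution removes the number of states from the bound for $s$-rectangular sets. A safeguarded form of policy mirror descent finds an $\epsilon$-optimal policy with $\tilde\cO(H^6\epsilon^{-2})$ exact calls, and a cutting-plane variant uses $\cO(AH^2\log^3(2H/\epsilon))$ (Theorem~\ref{thm:md}). Neither bound contains $S$ or a distribution mismatch coefficient. We also show that $s$-rectangular RMDPs are subgradient dominant, as \citet{kitamura} conjectured (Theorem~\ref{thm:dom}).

Our third contribution is a set of lower bounds for all randomized algorithms. Finding a policy of robust cost strictly below $\hat\Phi$ can take exponentially many calls, even when the optimum is smaller than $\hat\Phi$ by a constant (Theorem~\ref{thm:threshold}). Thus $\hat\Phi$ is the exact threshold between polynomial and exponential oracle complexity. For fixed $\gamma$, the rate $SA\log\epsilon^{-1}$ is optimal up to a constant, and the dimension-free rate $\epsilon^{-2}$ is optimal up to logarithms (Theorem~\ref{thm:rates}).

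Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:general} treats general ambiguity sets, Section~\ref{sec:rect} treats $s$-rectangular ones, and Section~\ref{sec:lower} gives the lower bounds.

We write $e$ for the all-ones vector and $\max(w)$ for the largest entry of a vector $w$. Inequalities and minima of vectors are taken entrywise. The simplex in $\mathbb R^A$ is $\Delta^A$, and its $(A-1)$-dimensional volume is normalized to one. Throughout, $\epsilon\in(0,1]$ and $L:=\log(4H^2/\epsilon)$. The symbol $\tilde\cO$ hides logarithms of $A$, $H$, and $1/\epsilon$.

\section{Related Work}\label{sec:related}

Value-based methods solve rectangular RMDPs at a linear rate by applying the robust Bellman operator \citep{iyengar,nilim,wiesemann,ho}. OpenAI's polynomial-time algorithm for $\ell_\infty$ contractions \citep[see][]{fearnley} makes the dependence on the horizon polylogarithmic \citep{suilen}. These methods optimize over the ambiguity set at value vectors of their own choosing, and primal-dual methods take proximal steps in it \citep{gck}. With such access the hull problem can be solved directly. The inner oracle of a double-loop method offers neither operation, and our results concern this weaker form of access.

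Among policy gradient methods, \citet{lilanzhao} proved linear convergence for $(s,a)$-rectangular sets. For $s$-rectangular sets, \citet{wang2023}, \citet{likuhn}, and \citet{lin} reported $\cO(\epsilon^{-4})$ iterations, and \citet{chenhuang} reduced this to $\cO(\epsilon^{-3}\log\epsilon^{-1})$. The $\cO(\epsilon^{-1})$ rate of \citet{kumar} assumes that the robust objective is smooth. \citet{kitamura} showed that subgradient dominance, on which several of these analyses rest, fails for general sets. They recovered $\cO(\epsilon^{-4})$ under either of two assumptions and left the $s$-rectangular case open. Their hardness theorem concerns running time. Ours counts oracle calls, is unconditional, and locates the value at which hardness begins.

We borrow several tools. Algorithm~\ref{alg:level} combines level methods \citep{lnn} with the center-of-gravity method \citep{levin,bv}. Algorithm~\ref{alg:center} splits the value space into pyramids around a balanced point, an idea from query-efficient algorithms for contractions \citep{cly,hlsw}. We combine it with centerpoint cuts \citep{basu} in the policy space, because our oracle cannot be queried at a value vector. Lemma~\ref{lem:switch} is a robust form of policy switching \citep{chang}. The proof of Theorem~\ref{thm:rates} carries standard hard instances of nonsmooth convex optimization \citep{ny,braun} over to RMDPs.

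\section{The Model}\label{sec:model}

This section fixes the notation for MDPs and RMDPs and defines the oracle.

\subsection{Markov Decision Processes}

An MDP has a set $\cS$ of $S$ states, $A\ge2$ actions, costs $c_{sas'}\in[0,1]$, a discount factor $\gamma\in(0,1)$, an initial distribution $\rho$, and a kernel $p\in(\Delta^S)^{S\times A}$. Policies are stationary and directly parameterized, so they form the set $\Pi=(\Delta^A)^S$. For $w\in\mathbb R^S$, define $Q_s(p,w)\in\mathbb R^A$ by
\[
Q_{sa}(p,w):=\sum_{s'}p_{sas'}(c_{sas'}+\gamma w_{s'}).
\]
The value function and the action value function of $\pi$ are the unique solution of
\[
q^{\pi,p}_s=Q_s(p,v^{\pi,p}),\qquad v^{\pi,p}_s=\ip{q^{\pi,p}_s}{\pi_s},
\]
and their entries lie in $[0,H]$. The cost of $\pi$ is $J_\rho(\pi,p):=\rho^\top v^{\pi,p}$. Its gradient is
\begin{equation}\label{eq:pg}
\nabla_{\pi_s}J_\rho(\pi,p)=H\,d^{\pi,p}_\rho(s)\,q^{\pi,p}_s,
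\qquad\text{with } H\,d^{\pi,p}_\rho(s)\ge\rho_s,
\end{equation}
where $d^{\pi,p}_\rho$ is the normalized discounted occupancy measure \citep{agarwal}.

\subsection{Robust Markov Decision Processes}

Given a nonempty compact set $\cP$ of kernels, the RMDP asks for
\[
\Phi^\star:=\min_{\pi\in\Pi}\Phi(\pi),\qquad \Phi(\pi):=\max_{p\in\cP}J_\rho(\pi,p).
\]
Let $\cP_s$ be the projection of $\cP$ onto the block of transitions out of $s$. The \emph{$s$-rectangular hull} of $\cP$ is $\hat\cP:=\prod_s\cP_s$, and $\cP$ is $s$-rectangular if $\cP=\hat\cP$. We never assume convexity. For $x\in\Delta^A$, put
\[
f_s(x,w):=\max_{p\in\cP}\ip{Q_s(p,w)}{x},\quad
(\cT_\pi w)_s:=f_s(\pi_s,w),\quad
(\cT w)_s:=\min_{x\in\Delta^A}f_s(x,w).
\]
The definition gives
\begin{equation}\label{eq:shift}
f_s(x,w')\le f_s(x,w)+\gamma\max(w'-w)\qquad\text{for all }w,w'\in\mathbb R^S.
\end{equation}
Hence $\cT_\pi$ and $\cT$ are monotone $\gamma$-contractions in the maximum norm. Denote their fixed points by $\hat v^\pi$ and $\hat v$. Monotonicity gives $v^{\pi,p}\le\hat v^\pi$ for all $p\in\hat\cP$, with equality when $p$ attains $f_s(\pi_s,\hat v^\pi)$ at every state. It also gives $\hat v\le\hat v^\pi$, with equality for a policy $\hat\pi$ that satisfies $f_s(\hat\pi_s,\hat v)=\hat v_s$ for all $s$. The optimal value over the hull is therefore
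\[
\hat\Phi:=\rho^\top\hat v=\min_{\pi\in\Pi}\max_{p\in\hat\cP}J_\rho(\pi,p)\ \ge\ \Phi^\star .
\]

We call $\cP$ \emph{compatible} if for every $\pi$ some $p\in\cP$ has $v^{\pi,p}=\hat v^\pi$; \citet{gcsw} study conditions of this kind. Every $s$-rectangular set is compatible. So is every $r$-rectangular set \citep{goyal} when costs do not depend on the next state, since one can maximize each factor against $\hat v^\pi$. For a compatible set, $\Phi(\pi)=\rho^\top\hat v^\pi$ and $\Phi^\star=\hat\Phi$. If also $\rho_{\min}:=\min_s\rho_s>0$, then \emph{every} maximizer $p$ of $J_\rho(\pi,\cdot)$ has $v^{\pi,p}=\hat v^\pi$.

\subsection{The Inner Oracle}

A \emph{call} specifies a policy $\pi$ and a tolerance $\tau\ge0$. The oracle picks any $p\in\cP$ with $J_\rho(\pi,p)\ge\Phi(\pi)-\tau$, possibly depending on earlier calls, and returns $q^{\pi,p}$. This also determines $v^{\pi,p}$. The call is \emph{exact} if $\tau=0$. DRPMD makes one call per iteration and, given the answer $q_t$, sets
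\begin{equation}\label{eq:drpmd}
\pi_{t+1,s}=\argmin_{x\in\Delta^A}\{\alpha_t\ip{q_{t,s}}{x}+B(x,\pi_{t,s})\}
\end{equation}
for a Bregman divergence $B$. Our algorithms receive the same information.

All our negative results use \emph{terminal instances}. These have $n=S-2$ decision states, two absorbing states called good and bad, and uniform $\rho$. A move from a decision state to the bad state costs $1$, and all other moves are free. Any transition probability that we leave unspecified goes to the good state.

\begin{proposition}\label{prop:cycle}
There is a convex $s$-rectangular RMDP with $S=3$, $A=2$, and an initial policy, such that DRPMD with exact calls, $B(x,y)=\frac12\|x-y\|_2^2$, and any step sizes $\alpha_t\ge2$ has $\Phi(\pi_t)-\Phi^\star=1/6$ for all $t$.
\end{proposition}
\begin{proof}
Take one decision state. Nature picks $\lambda\in[0,1]$, and the two actions lead to the bad state with probabilities $\lambda$ and $1-\lambda$. The action distribution $x$ has robust cost $\max\{x_1,x_2\}/3$, so $\Phi^\star=1/6$. At $x=(1,0)$ the unique worst case gives the action values $(1,0)$. Step~\eqref{eq:drpmd} then minimizes $\alpha_tx_1+(1-x_1)^2$ and returns $(0,1)$. By symmetry the iterates alternate between the two vertices, and both cost $1/3$.
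\end{proof}

Theorems~2 and~3 of \citet{wang2024} allow such step sizes, so both are false. The proof of the former bounds $\ip{q_{t,s}}{\pi_{t+1,s}-\pi_{t,s}}$ from below by $H\ip{e}{\pi_{t+1,s}-\pi_{t,s}}$, which is zero. In the example this inner product is $-1$.

\section{Double-Loop Methods for General Ambiguity Sets}\label{sec:general}

This section proves our main results. We assume only that $\cP$ is compact. The function $\Phi$ is not convex, so an oracle answer does not give a cutting plane for it. The answer does give a cutting plane for each $f_s(\cdot,w)$, at all value vectors $w$ at once.

\begin{lemma}\label{lem:cut}
Let $\pi\in\Pi$, $p\in\cP$, $q=q^{\pi,p}$, and $v=v^{\pi,p}$. For all $s\in\cS$, $x\in\Delta^A$, and $w\in\mathbb R^S$,
\begin{equation}\label{eq:cut}
\ip{q_s}{x}-\gamma\max(v-w)\le f_s(x,w).
\end{equation}
If $s$ maximizes $v_s-w_s$, then
\begin{equation}\label{eq:deep}
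\ip{q_s}{\pi_s}-\gamma\max(v-w)\ge w_s+\rho^\top(v-w)/H .
\end{equation}
\end{lemma}
\begin{proof}
Since $q_s=Q_s(p,v)$, we have $\ip{q_s}{x}\le f_s(x,v)$, and \eqref{eq:cut} follows from \eqref{eq:shift}. Since $\ip{q_s}{\pi_s}=v_s$, the left side of \eqref{eq:deep} equals $w_s+(1-\gamma)\max(v-w)$.
\end{proof}

\subsection{Linear Convergence: Level Updates}

Call a point $x$ of a convex body $K\subseteq\Delta^A$ \emph{central} if
\[
\vol\{y\in K:\ip{g}{y-x}\ge0\}\ge\tfrac13\vol K\qquad\text{for all }g\in\mathbb R^A .
\]
The centroid is central by the inequality of \citet{grunbaum}. For an explicit polytope, a central point can be found with high probability in polynomial time by averaging random samples \citep{bv}.

Algorithm~\ref{alg:level} keeps a lower bound $w_t$ on $\hat v$ and an upper bound $U_t$ on the cost of its best policy. At each state it plays a central point among the action distributions that are nearly optimal for the cuts collected so far. An iteration needs one linear program and one central point per state.

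\begin{algorithm}[ht]
\caption{Double-Loop Robust Policy Level Method (DRPL)}\label{alg:level}
\begin{algorithmic}
\STATE Set $w_0=0$, $U_0=H$, $t=0$, and choose any $\bar\pi\in\Pi$.
\WHILE{$G_t:=U_t-\rho^\top w_t>\epsilon$}
\STATE Set $\delta_t=G_t/(4H)$ and, for each $s\in\cS$,
\STATE \quad $h_{t,s}(x)=\max\big(\{0\}\cup\{\ip{q_{k,s}}{x}-\gamma\max(v_k-w_t):0\le k<t\}\big)$,
\STATE \quad $w_{t+1,s}=\min_{x\in\Delta^A}h_{t,s}(x)$,
\STATE \quad $\pi_{t,s}=$ a central point of $K_{t,s}=\{x\in\Delta^A:h_{t,s}(x)\le w_{t+1,s}+\delta_t\}$.
\STATE Call the oracle at $\pi_t$ with tolerance $G_t/4$ to get $q_t$ and $v_t$.
\STATE Set $U_{t+1}=\min\{U_t,\rho^\top v_t+G_t/4\}$. If $U_{t+1}<U_t$, set $\bar\pi\gets\pi_t$.
\STATE Set $t\gets t+1$.
\ENDWHILE
\STATE {\bfseries Output:} $\bar\pi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:level}
For every compact $\cP$ and every $\rho$, DRPL returns a policy with $\Phi(\bar\pi)\le\hat\Phi+\epsilon$ after at most $61AR$ calls, where
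\[
R:=\min\Big\{\frac{HL}{\rho_{\min}},\ \frac{SH^2}{\epsilon}\Big\}
\]
and the first term is infinite if $\rho_{\min}=0$.
\end{theorem}

The difficulty is that the sets $K_{t,s}$ are not nested, because they can grow when $w_t$ rises. We charge this growth to the decrease of the gap $G_t$.

\begin{proof}
\emph{Step 1: correctness.} We have $w_1=w_0=0$. If $w_t\le w_{t+1}$, then $h_{t,s}\le h_{t+1,s}$ and so $w_{t+1}\le w_{t+2}$. If $0\le w_t\le\hat v$, then \eqref{eq:cut} gives
\[
0\le h_{t,s}\le f_s(\cdot,w_t)\le f_s(\cdot,\hat v)\le H,
\]
and so $w_{t+1}\le\hat v$. By induction all these inequalities hold throughout. In particular, $G_t$ and $\delta_t$ are nonincreasing. The tolerance ensures $\Phi(\bar\pi)\le U_t\le\hat\Phi+G_t$, so the output is as claimed.

\emph{Step 2: movement of the lower bound.} Suppose that iterations $0,\dots,T$ are executed, with $T\ge1$, so that $G_T>\epsilon$. Put
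\[
\eta_t:=\|w_{t+1}-w_t\|_1/\delta_t,\qquad V:=\sum_{t=0}^{T-1}\eta_t .
\]
Each coordinate of $w_t$ increases within $[0,H]$, and $\delta_t>\epsilon/(4H)$. Hence $V\le4SH^2/\epsilon$. We also have
\[
\rho_{\min}\|w_{t+1}-w_t\|_1\le G_t-G_{t+1}\le G_t\log(G_t/G_{t+1}).
\]
Dividing by $\delta_t$ and summing gives $\rho_{\min}V\le4H\log(H/\epsilon)$. Therefore $V\le4R$.

\emph{Step 3: growth of the level sets.} Let $\Psi_t:=\sum_s\log\vol K_{t,s}$, so $\Psi_0=0$. Fix $s$ and a minimizer $x^\circ$ of the convex function $h_{t,s}$. Since $0\le h_{t,s}\le H$, the set $K_{t,s}$ contains $x^\circ+(\delta_t/H)(\Delta^A-x^\circ)$. Thus $\Psi_t\ge-SAL$ for $t\le T$.

Now let $t\le T-2$ and put $\theta_s:=(w_{t+2,s}-w_{t+1,s})/\delta_t$, so that $\sum_s\theta_s\le\eta_{t+1}$. Every $x\in K_{t+1,s}$ satisfies
\[
h_{t,s}(x)\le h_{t+1,s}(x)\le h_{t,s}(x^\circ)+(1+\theta_s)\delta_t .
\]
By convexity, $x^\circ+(x-x^\circ)/(1+\theta_s)$ lies in $K_{t,s}$. So the dilation of $K_{t,s}$ about $x^\circ$ by the factor $1+\theta_s$ contains both $K_{t,s}$ and $K_{t+1,s}$, and
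\begin{equation}\label{eq:dilate}
\vol(K_{t,s}\cup K_{t+1,s})\le\exp(A\theta_s)\vol K_{t,s}.
\end{equation}

\emph{Step 4: quiet iterations remove volume.} Call $t\le T-2$ \emph{quiet} if $G_{t+1}>\frac34G_t$ and $\eta_t+\eta_{t+1}\le1/A$. For a quiet $t$,
\[
\rho^\top v_t+\tfrac14G_t\ge U_{t+1}=G_{t+1}+\rho^\top w_{t+1}>\tfrac34G_t+\rho^\top w_t ,
\]
so $\rho^\top(v_t-w_t)>G_t/2$. Let $s$ maximize $v_{t,s}-w_{t,s}$, and set $\ell(x):=\ip{q_{t,s}}{x}-\gamma\max(v_t-w_t)$. By \eqref{eq:deep}, $\ell(\pi_{t,s})>w_{t,s}+2\delta_t$. On the other hand, every $x\in K_{t+1,s}$ satisfies
\[
\ell(x)\le h_{t+1,s}(x)\le w_{t+2,s}+\delta_{t+1}
\le w_{t,s}+(\eta_t+\eta_{t+1}+1)\delta_t\le w_{t,s}+2\delta_t .
\]
So $K_{t+1,s}$ misses the set $\{x\in K_{t,s}:\ell(x)\ge\ell(\pi_{t,s})\}$, which has at least a third of the volume of $K_{t,s}$. By \eqref{eq:dilate} and $A\theta_s\le1$,
\[
\frac{\vol K_{t+1,s}}{\vol K_{t,s}}\le\exp(A\theta_s)-\frac13
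\le\frac89\exp(A\theta_s)\le\exp\Big(A\theta_s-\frac19\Big).
\]

\emph{Step 5: counting.} Steps 3 and 4 give $\Psi_{t+1}\le\Psi_t+A\eta_{t+1}$ for every $t\le T-2$, with a further decrease of $1/9$ if $t$ is quiet. Hence at most $9A(V+SL)$ indices are quiet. At most $4\log(H/\epsilon)$ indices violate the first condition for being quiet, and at most $2AV$ violate the second. Since $2+4\log(H/\epsilon)\le4L\le2SAL$, we obtain
\[
T+1\le11A(V+SL).
\]
Finally, $S\le1/\rho_{\min}$ and $L\le\frac32H^2/\epsilon$ give $SL\le\frac32R$. Thus $T+1\le61AR$.
\end{proof}

For uniform $\rho$ the bound is $61SAHL$. For a compatible set, essentially the same bound holds for every $\rho$ with full support. A call with tolerance $\rho_{\min}\tau$ then gives $0\le\hat v^\pi-v^{\pi,p}\le\tau e$, so it serves as a call with tolerance $\tau$ for the uniform distribution. Running DRPL with the uniform distribution and accuracy $\epsilon/S$ gives $\|\hat v^{\bar\pi}-\hat v\|_1\le\epsilon$ after at most $61SAH\log(4SH^2/\epsilon)$ calls. In particular, DRPL converges linearly to the global optimum of an $s$-rectangular RMDP, with no mismatch coefficient in the rate.

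\subsection{Linear Convergence: Centerpoint Updates}

We next remove both $\rho_{\min}$ and the polynomial dependence on $H$. The idea is to search for the pair $(\hat\pi,\hat v)$ in the $SA$-dimensional set $\Omega_0:=\Pi\times[0,2H]^S$, whose volume we normalize to one. Each $w\in\mathbb R^S$ splits $\Omega_0$ into the cells
\[
C_s(w):=\{(x,z)\in\Omega_0:w_s-z_s=\max(w-z)\},\qquad s\in\cS,
\]
which overlap in null sets. The next lemma uses a standard argument from semi-discrete optimal transport \citep{aha}.

\begin{lemma}\label{lem:balance}
For every Borel set $\Omega\subseteq\Omega_0$ of positive volume, there is a $w$ with $\vol(\Omega\cap C_s(w))=\vol(\Omega)/S$ for all $s$.
\end{lemma}
\begin{proof}
Let $(\tilde x,\tilde z)$ be uniform on $\Omega$, and put $\varphi(w):=\mathbb E[\max(w-\tilde z)]-e^\top w/S$. This function is continuous and is unchanged when a multiple of $e$ is added to $w$. On the hyperplane $e^\top w=0$ it is at least $\max(w)-2H$, so it is coercive there. Hence it has a global minimizer. For each $w$, the largest entry of $w-\tilde z$ is almost surely unique. Dominated convergence then gives
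\[
\frac{\partial\varphi}{\partial w_s}(w)=\frac{\vol(\Omega\cap C_s(w))}{\vol\Omega}-\frac1S ,
\]
and these derivatives vanish at the minimizer.
\end{proof}

We also need the theorem of \citet{rado}: every Borel probability measure on $\Delta^A$ has a \emph{centerpoint}, that is, a point $x\in\Delta^A$ such that $\{y:\ip{g}{y-x}\ge0\}$ has measure at least $1/A$ for all $g$.

\begin{algorithm}[ht]
\caption{Double-Loop Robust Policy Centerpoint Method (DRPC)}\label{alg:center}
\begin{algorithmic}
\FOR{$t=0,\dots,T-1$, as long as $\vol\Omega_t>0$}
\STATE Choose $w_t$ by applying Lemma~\ref{lem:balance} to $\Omega_t$.
\STATE For each $s$, let $\pi_{t,s}$ be a centerpoint of the law of $\tilde x_s$, where $(\tilde x,\tilde z)$ is uniform on $\Omega_t\cap C_s(w_t)$.
\STATE Call the oracle at $\pi_t$ with tolerance $\epsilon/2$ to get $q_t$ and $v_t$.
\STATE Set $\Omega_{t+1}=\Omega_t\setminus\bigcup_s\{(x,z)\in C_s(v_t):\ip{q_{t,s}}{x_s}\ge v_{t,s}\}$.
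\ENDFOR
\STATE {\bfseries Output:} an iterate $\bar\pi=\pi_t$ with the smallest $\rho^\top v_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:center}
For every compact $\cP$ and every $\rho$, DRPC with $T=\lceil S^2A^2\log(6H^2/\epsilon)\rceil$ returns a policy with $\Phi(\bar\pi)\le\hat\Phi+\epsilon$.
\end{theorem}

The algorithm balances the cells around $w_t$, but it cuts in the cells around $v_t$, which the oracle chooses. The key observation is that one cell of the second partition always contains a whole cell of the first.

\begin{proof}
Let $s$ maximize $v_{t,s}-w_{t,s}$. If $s$ also maximizes $w_{t,s}-z_s$, then it maximizes their sum $v_{t,s}-z_s$. Hence $C_s(w_t)\subseteq C_s(v_t)$. Because $v_{t,s}=\ip{q_{t,s}}{\pi_{t,s}}$ and $\pi_{t,s}$ is a centerpoint, the update removes at least a $1/A$ fraction of $\Omega_t\cap C_s(w_t)$. Therefore
\begin{equation}\label{eq:shrink}
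\vol\Omega_{t+1}\le\Big(1-\frac1{SA}\Big)\vol\Omega_t .
\end{equation}

Put $\theta:=\epsilon/(6H^2)$ and
\[
\Omega^\star:=\{((1-\theta)\hat\pi+\theta y,\ \hat v+\theta\xi):(y,\xi)\in\Omega_0\}.
\]
This is a subset of $\Omega_0$ of volume $\theta^{SA}$. We claim that an iteration with $\rho^\top v_t>\hat\Phi+\epsilon/2$ removes no point of $\Omega^\star$. In such an iteration, $D:=\max(v_t-\hat v)>\epsilon/2$. Take any $s$ and any $(x,z)\in\Omega^\star\cap C_s(v_t)$. Since $\hat v\le z\le\hat v+2\theta He$,
\[
v_{t,s}-\hat v_s\ge v_{t,s}-z_s=\max(v_t-z)\ge D-2\theta H .
\]
Applying \eqref{eq:cut} at $(\hat\pi_s,\hat v)$, we find
\[
\ip{q_{t,s}}{x_s}\le\ip{q_{t,s}}{\hat\pi_s}+\theta H
\le\hat v_s+\gamma D+\theta H
\le v_{t,s}-\frac DH+3\theta H<v_{t,s}.
\]
This proves the claim.

If every iteration had $\rho^\top v_t>\hat\Phi+\epsilon/2$, the algorithm would run all $T$ iterations, and \eqref{eq:shrink} would give
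\[
\theta^{SA}\le\vol\Omega_T<\exp(-T/(SA))\le\theta^{SA},
\]
a contradiction. So the output has $\rho^\top v_t\le\hat\Phi+\epsilon/2$, and the tolerance gives $\Phi(\bar\pi)\le\hat\Phi+\epsilon$.
\end{proof}

The bound stated for DRPMD is polynomial in $H$ and $1/\epsilon$, while this one is logarithmic in both. The sets $\Omega_t$ are not convex, however, and we do not know how to implement DRPC in polynomial time.

\section{Global Optimality under $s$-Rectangularity}\label{sec:rect}

In this section $\cP$ is compatible, $\rho_{\min}>0$, and all calls are exact. A call at $\pi$ therefore reveals $\hat v^\pi$. This covers the setting of Theorem~3 of \citet{wang2024}.

\subsection{Safeguarded Policy Mirror Descent}

The methods above guarantee progress at only one state per call. To remove the factor $S$, we update all states in parallel. A poor choice at one state can then inflate the action values at the others. We correct for this by temporarily returning such states to a reference policy, using the following lemma.

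\begin{lemma}\label{lem:switch}
Let $\pi^1,\dots,\pi^k\in\Pi$, $b_1,\dots,b_k\ge0$, and $z:=\min_i(\hat v^{\pi^i}+b_ie)$. Suppose that at each state $s$ we have $\pi_s=\pi^i_s$ for some $i$ that attains the minimum at $s$. Then $\hat v^\pi\le z$.
\end{lemma}
\begin{proof}
For such an $i$, \eqref{eq:shift} gives $(\cT_\pi z)_s=f_s(\pi^i_s,z)\le\hat v^{\pi^i}_s+\gamma b_i\le z_s$. Thus $\cT_\pi z\le z$, and iterating $\cT_\pi$ proves the claim.
\end{proof}

Each state holds a candidate $x\in\Delta^A$. Given a margin $\delta\in(0,1/3]$, it updates $x$ with vectors $g\in[0,H]^A$ by one of two rules.
\begin{itemize}
\item \emph{Mirror descent.} Start from the uniform distribution and set $x_a\propto x_a\exp(-\alpha g_a)$ with $\alpha=4\delta/H^2$. This is step~\eqref{eq:drpmd} with the Kullback--Leibler divergence. Let $N(\delta):=H^2\log A/(2\delta^2)$.
\item \emph{Cutting planes.} Start from $K=\Delta^A$ and always let $x$ be a central point of $K$. An update replaces $K$ by $\{y\in K:\ip{g}{y-x}\le0\}$. Let $N(\delta):=3A\log(H/\delta)$.
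\end{itemize}

\begin{lemma}\label{lem:mistake}
Suppose that for some fixed $y\in\Delta^A$, every update has $\ip{g}{x-y}\ge\delta$, where $x$ is the candidate before the update. Then either rule makes at most $N(\delta)$ updates.
\end{lemma}
\begin{proof}
Consider $k$ updates. The regret bound for exponential weights \citep[Theorem~2.2]{cbl} gives $k\delta\le\log A/\alpha+\alpha kH^2/8$, which rearranges to $k\le N(\delta)$. Under the second rule, each $g$ is nonconstant, so each update leaves at most $2/3$ of the volume of $K$. The set $y+(\delta/H)(\Delta^A-y)$ is never cut. Hence $(\delta/H)^{A-1}\le(2/3)^k$, and again $k\le N(\delta)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Safeguarded Robust Policy Mirror Descent (SRPMD)}\label{alg:md}
\begin{algorithmic}
\STATE Set $E=H$ and choose any $\bar\pi\in\Pi$.
\WHILE{$E>\epsilon$}
\STATE Set $\delta=E/(3H)$, obtain $u=\hat v^{\bar\pi}$ from the oracle, and restart all candidates $x_s$.
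\FOR{$\lfloor N(\delta)\rfloor+1$ rounds}
\STATE Set $I=\cS$.
\REPEAT
\STATE Let $\pi_s=x_s$ for $s\in I$ and $\pi_s=\bar\pi_s$ otherwise.
\STATE Call the oracle at $\pi$ to get $q$ and $v$. Set $D=\max\{0,\max(v-u)\}$.
\STATE For each $s\in I$ with $v_s-u_s\ge\gamma D-\delta$, update $x_s$ with $q_s$ and remove $s$ from $I$.
\UNTIL{$D=0$}
\ENDFOR
\STATE For each $s$, copy $\bar\pi_s$ from a policy with the smallest value at $s$ among those evaluated in this stage, including the old $\bar\pi$.
\STATE Set $E\gets E-\delta$.
\ENDWHILE
\STATE {\bfseries Output:} $\bar\pi$.
\end{algorithmic}
\end{algorithm}

We call one pass through the outer loop of Algorithm~\ref{alg:md} a \emph{stage}.

\begin{theorem}\label{thm:md}
Let $\cP$ be compatible, for example $s$-rectangular, and let $\rho_{\min}>0$. SRPMD returns a policy with $\hat v^{\bar\pi}\le\hat v+\epsilon e$, and hence $\Phi(\bar\pi)\le\Phi^\star+\epsilon$. The number of exact calls is
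\[
\cO\Big(\frac{H^6L\log A}{\epsilon^2}\Big)\ \text{with mirror descent},
\qquad
\cO(AH^2L^3)\ \text{with cutting planes},
\]
where the hidden constants are absolute.
\end{theorem}
\begin{proof}
\emph{Step 1: length of a round.} Consider two consecutive calls of a round, at $\pi$ and then $\pi'$. Let $v$ and $D$ belong to the first call, and put $b:=\gamma D-\delta$. Then $\pi'_s=\pi_s$ wherever $v_s<u_s+b$, and $\pi'_s=\bar\pi_s$ everywhere else. Apply Lemma~\ref{lem:switch} to $\pi$ and $\bar\pi$ with the offsets $\max\{-b,0\}$ and $\max\{b,0\}$. It shows that the second call has
\[
D'\le\max\{0,\gamma D-\delta\}.
\]
If $D'>0$, this means $D'+H\delta\le\gamma(D+H\delta)$. Initially $D\le H$, so a round has at most $H\log(1+1/\delta)+2$ calls.

\emph{Step 2: progress of a stage.} We show that $u\le\hat v+Ee$ holds at the start of each stage and at termination. It holds for $E=H$. Suppose it holds at the start of a stage, and let $u'$ be the value of the new reference policy. By Lemma~\ref{lem:switch} with zero offsets, $u'$ is at most every value vector seen in the stage, including $u$.

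If $(\cT u)_s>u_s-2\delta$, then
\[
u'_s\le u_s<(\cT u)_s+2\delta\le\hat v_s+\gamma E+2\delta=\hat v_s+E-\delta .
\]
Otherwise some $y\in\Delta^A$ has $f_s(y,u)\le u_s-2\delta$. Whenever $x_s$ is updated, \eqref{eq:cut} and the test in the algorithm give
\[
\ip{q_s}{y}\le u_s-2\delta+\gamma D\le v_s-\delta=\ip{q_s}{x_s}-\delta .
\]
By Lemma~\ref{lem:mistake}, some round makes no update at $s$. In that round $s$ stays in $I$, and the last call has $D=0$. Hence $v_s<u_s-\delta$ at that call, and again $u'_s\le\hat v_s+E-\delta$.

\emph{Step 3: counting.} Each stage multiplies $E$ by $1-1/(3H)$ and has $\delta>\epsilon/(3H)$. So there are $\cO(HL)$ stages, and each round has $\cO(HL)$ calls. With cutting planes, each stage has $\cO(AL)$ rounds. With mirror descent, a geometric series bounds the sum of $\delta^{-2}$ over the stages by $27H^3/\epsilon^2$, so there are $\cO(H^5\epsilon^{-2}\log A)$ rounds in total.
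\end{proof}

Thus the mirror descent step of DRPMD, once safeguarded, improves the $\tilde\cO(\epsilon^{-3})$ rate of \citet{chenhuang} to $\tilde\cO(\epsilon^{-2})$ outer iterations. It needs no convexity of $\cP$ and no smoothness of $\Phi$.

\subsection{Subgradient Dominance}

The subdifferential $\partial\Phi(\pi)$ is the convex hull of the gradients $\nabla_\pi J_\rho(\pi,p)$ over the maximizers $p$ \citep[Lemma~2.1]{kitamura}. Different maximizers may have different action values. Lemma~\ref{lem:cut} shows that they still share a direction of improvement.

\begin{theorem}\label{thm:dom}
Let $\cP$ be compatible and let $\rho_{\min}>0$. For all $\pi\in\Pi$ and $g\in\partial\Phi(\pi)$,
\[
\Phi(\pi)-\Phi^\star\le\frac{H}{\rho_{\min}}\max_{\pi'\in\Pi}\ip{g}{\pi-\pi'} .
\]
\end{theorem}
\begin{proof}
Put $r:=\hat v^\pi-\cT\hat v^\pi\ge0$, and choose $\pi'$ with $\cT_{\pi'}\hat v^\pi=\cT\hat v^\pi$. Every maximizer $p$ has $v^{\pi,p}=\hat v^\pi$, so \eqref{eq:cut} with $w=\hat v^\pi$ gives $\ip{q^{\pi,p}_s}{\pi_s-\pi'_s}\ge r_s$ for all $s$. By \eqref{eq:pg},
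\[
\ip{\nabla_\pi J_\rho(\pi,p)}{\pi-\pi'}\ge\rho^\top r\ge\rho_{\min}\|r\|_\infty .
\]
Since $\pi'$ does not depend on $p$, this bound passes to convex combinations and so holds for $g$. Finally, $\cT$ is a contraction, so $\Phi(\pi)-\Phi^\star\le\|\hat v^\pi-\hat v\|_\infty\le H\|r\|_\infty$.
\end{proof}

This proves the conjecture of \citet{kitamura} for $s$-rectangular sets of kernels, with the same constant that they obtain in the $(s,a)$-rectangular case.

\section{Lower Bounds}\label{sec:lower}

We now show that the benchmark $\hat\Phi$ and the rates above are essentially the best possible. The algorithm may be randomized, may use unlimited computation, and knows everything except $\cP$. The oracle is exact and even reveals the kernel that it picks.

\begin{theorem}\label{thm:threshold}
Let $\gamma=1/2$ and $A=3$, let $n=S-2\ge2$ be even, and let $\rho$ be uniform. For every algorithm that makes at most $T$ calls, there are a finite set $\cP$ with $\Phi^\star\le\hat\Phi-1/76$ and an exact oracle for which the output satisfies
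\[
\Pr\big[\Phi(\bar\pi)<\hat\Phi\big]\le(T+1)\exp(-n/16).
\]
\end{theorem}
\begin{proof}
We use terminal instances. Under every kernel, action $3$ leads to the bad state with probability $\theta:=10/19$. Let $\cP_{\rm all}$ consist of the following kernels.
\begin{itemize}
\item Under $p'$, action $1$ leads to the bad state and action $2$ stays at the current state.
\item Under $p''$, action $2$ leads to the bad state.
\item Under $p^\sigma$, for $\sigma\in\{1,2\}^n$, action $\sigma_s$ at state $s$ leads to the bad state with probability $2/3$.
\end{itemize}
At a decision state with $\pi_s=(x,y,z)$, the values are
\[
v^{\pi,p'}_s=\frac{x+\theta z}{1-y/2},\qquad
v^{\pi,p''}_s=y+\theta z,\qquad
v^{\pi,p^\sigma}_s=\tfrac23\pi_{s\sigma_s}+\theta z .
\]
Since $\theta\ge1/2$, we have
\[
y(x+\theta z)\ge\min\{x,y\}\big(\max\{x,y\}+z/2\big)\ge\tfrac12\min\{x,y\}.
\]
Together with $1/(1-y/2)\ge1+y/2$, this gives $v^{\pi,p'}_s\ge x+\theta z+\frac14\min\{x,y\}$. Let $\sigma$ pick the more likely of actions $1$ and $2$ at every state. Then
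\[
\tfrac8{19}v^{\pi,p'}_s+\tfrac8{19}v^{\pi,p''}_s+\tfrac3{19}v^{\pi,p^\sigma}_s
\ge\theta z+\tfrac8{19}(x+y)+\tfrac2{19}\big(\min\{x,y\}+\max\{x,y\}\big)=\theta .
\]
For each $\pi$, fix a maximizer $p(\pi)$ of $J_\rho(\pi,\cdot)$ over $\cP_{\rm all}$. Summing over the states shows that
\begin{equation}\label{eq:plateau}
J_\rho(\pi,p(\pi))\ge\theta n/S\qquad\text{for all }\pi\in\Pi .
\end{equation}

We now hide a good policy. Pair up the decision states, and draw $\omega\in\{1,2\}^n$ by assigning $(1,2)$ or $(2,1)$ to each pair, independently and uniformly. Let $\cP_\omega$ consist of $p'$, $p''$, and all $p^\sigma$ such that $\sigma$ agrees with $\omega$ in at most $3n/4$ positions.

The deterministic policy $\omega$ costs $n/(2S)$ under $p'$ and $p''$, and at most $\frac23\cdot\frac34\cdot n/S=n/(2S)$ under the other kernels of $\cP_\omega$. Every block of a kernel in $\cP_{\rm all}$ occurs in $\cP_\omega$, as one sees from the strings $\sigma$ that agree with $\omega$ at most once. So the hull of $\cP_\omega$ contains $\cP_{\rm all}$, and \eqref{eq:plateau} gives $\hat\Phi\ge\theta n/S$. Always playing action $3$ shows that equality holds. Therefore $\hat\Phi-\Phi^\star\ge n/(38S)\ge1/76$.

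Let the oracle for $\cP_\omega$ return $p(\pi)$ whenever this kernel lies in $\cP_\omega$, and any maximizer otherwise. Fix the random seed of the algorithm and run it with the answers $p(\cdot)$. Counting the output, this produces at most $T+1$ policies, none of which depends on $\omega$. For a fixed $\sigma$, the number of agreements with $\omega$ is a sum of $n/2$ independent variables in $[0,2]$, each with mean $1$. By Hoeffding's inequality, $p^\sigma\notin\cP_\omega$ has probability at most $\exp(-n/16)$.

Hence, with probability at least $1-(T+1)\exp(-n/16)$, we have $p(\pi)\in\cP_\omega$ for all of these policies. In that event the run on $\cP_\omega$ is the same run, and \eqref{eq:plateau} gives $\Phi(\bar\pi)\ge\hat\Phi$. Averaging over the seed and fixing a suitable $\omega$ completes the proof.
\end{proof}

So no outer loop can achieve global optimality for all compact sets with polynomially many calls. The next result applies even when $\Phi^\star=\hat\Phi$.

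\begin{theorem}\label{thm:rates}
Fix $\gamma\in(0,1)$, $S\ge3$, $A=2k$, and uniform $\rho$. Suppose that an algorithm makes at most $T$ calls and returns an $\epsilon$-optimal policy with probability at least $1/2$, for every exact oracle and every instance with $\Phi^\star=\hat\Phi$. Then:
\begin{enumerate}
\item[(a)] $T+1\ge\frac18(S-2)A\,\big\lfloor\log_9\frac1{2SA\epsilon}\big\rfloor$.
\item[(b)] If $S=3$, $k$ is a power of two, and $\epsilon<1/(6\sqrt k)$, then $T+1\ge k/4$.
\end{enumerate}
For $S=3$, both bounds hold even if success is required only on convex $s$-rectangular sets.
\end{theorem}

The proof is in Appendix~\ref{app:rates}. For $\epsilon\le(18SA)^{-2}$, part (a) gives $\Omega(SA\log\epsilon^{-1})$, which matches Theorem~\ref{thm:level} for fixed $\gamma$ and uniform $\rho$. Taking $S=3$ shows that the factor $A$ in the cutting-plane bound of Theorem~\ref{thm:md} is necessary. Part (b), with $k$ of order $\epsilon^{-2}$, shows that a bound polylogarithmic in $A$ must be of order at least $\epsilon^{-2}$, up to logarithms. This matches the mirror descent bound.

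\section{Conclusion}

With the inner oracle of a double-loop policy gradient method, the optimal value of the $s$-rectangular hull can be reached at a linear rate for every compact ambiguity set, and in general it cannot be beaten with subexponentially many calls. For $s$-rectangular RMDPs this gives linear convergence to the global optimum. Several questions remain. We do not know whether the bound of DRPC can be attained in polynomial time, or whether its factor $S^2A^2$ can be reduced to $SA$. We have not optimized the powers of $H$ in Theorem~\ref{thm:md}, and our results cover only tabular policies.

\appendix
\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

\paragraph{Encoding affine functions.}
We use terminal instances with $n=S-2$ decision states. To a policy, associate the vector $y\in\mathbb R^{nk}$ with entries $y_{sj}:=\pi_{sj}-\pi_{s,k+j}$. Each block $y_s$ ranges over the unit $\ell_1$ ball. Let $\ell$ be an affine function of a single block $y_s$, with $|\ell|\le1$ on that ball, and let $\ell_a$ be its value when action $a$ is played with certainty at $s$. Define the kernel $p^\ell$ as follows. At $s$, action $a$ leads to the bad state with probability $(1+\ell_a)/2$. At the other decision states, every action does so with probability $1/2$.

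For a finite family of such functions with pointwise maximum $F$, the corresponding ambiguity set has
\[
\Phi(\pi)=\frac{n+F(y)}{2S}.
\]
If $n=1$, this set is $s$-rectangular and $J_\rho$ is affine on its convex hull. Passing to the convex hull then changes neither $\Phi$ nor the validity of an oracle answer.

\paragraph{Revealing bits.}
In both parts, $F$ depends on $M$ independent fair bits, and we count the output as one more call. At each call, the oracle reveals hidden bits one at a time until it gets a \emph{hit}. Given the past, each revealed bit is a hit with probability $1/2$. We will check two properties that hold after a hit:
\begin{enumerate}
\item[(i)] The maximum $F(y)$ is attained by a function that is determined by the revealed bits.
\item[(ii)] The queried policy is not $\epsilon$-optimal.
\end{enumerate}
By (i), the oracle can answer exactly using only the revealed bits, so the hidden bits remain uniform. If the bits run out, it returns any maximizer. By (ii), the algorithm can succeed only if the bits run out before hit number $T+1$. The waiting time for $T+1$ hits in an infinite fair sequence has mean $2(T+1)$. By Markov's inequality, the success probability is at most $2(T+1)/M$. Hence $T+1\ge M/4$.

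\paragraph{Part (a).}
Let $D:=\lfloor\log_9\frac1{2SA\epsilon}\rfloor$. We may assume $D\ge1$. For each of the $nk$ coordinates $i$, put $I_{0,i}:=[-1/k,1/k]$. For $d=1,\dots,D$, a fair bit selects the left or the right third of $I_{d-1,i}$ as $I_{d,i}$. This interval has length $2r_d$, where $r_d:=3^{-d}/k$. Set
\[
g_{d,i}(y):=3^{-d}\dist(y_i,I_{d,i}),\qquad F:=\max_{1\le d\le D}\max_i g_{d,i}.
\]
Each $g_{d,i}$ is the maximum of $0$ and two admissible affine functions. Some policy has $y_i\in I_{D,i}$ for all $i$. All the affine functions are nonpositive at this policy, so it costs at most $n/(2S)$ even against the hull. Since $F\ge0$, we get $\Phi^\star=\hat\Phi=n/(2S)$.

To choose the next bit for a query $y$, let $d$ be the lowest level that has a hidden bit. For each hidden bit $(d,i)$, let $\beta_i$ be the larger of the distances from $y_i$ to the two possible intervals $I_{d,i}$. These intervals are $2r_d$ apart, so $\beta_i\ge r_d$. Reveal a bit with the largest $\beta_i$. It is a hit if it selects the farther interval, with ties broken in advance.

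After a hit at $(d,i)$, we have $g_{d,i}(y)=3^{-d}\beta_i\ge3^{-d}r_d$, and $g_{d,j}(y)\le g_{d,i}(y)$ for every hidden bit $(d,j)$. For $d'>d$ and any $j$,
\[
g_{d',j}(y)\le3^{-d-1}\big(\dist(y_j,I_{d,j})+2r_d\big)
\le\tfrac13g_{d,j}(y)+\tfrac23g_{d,i}(y).
\]
This proves (i). Also $F(y)\ge9^{-D}/k$, so $\Phi(\pi)-\Phi^\star\ge9^{-D}/(SA)\ge2\epsilon$, which proves (ii). There are $M=nkD$ bits, and (a) follows.

\paragraph{Part (b).}
Let $W\in\{\pm1\}^{k\times k}$ be a Hadamard matrix, so $WW^\top=kI$. For uniform signs $\xi\in\{\pm1\}^k$, set $F(y):=\max_i\xi_i(Wy)_i$. The point $y^\circ:=-k^{-3/2}W^\top\xi$ has $\|y^\circ\|_1\le\sqrt k\,\|y^\circ\|_2=1$ and $F(y^\circ)=-1/\sqrt k$.

For a query $y$, reveal the hidden signs in order of decreasing $|(Wy)_i|$. A hit occurs when $\xi_i$ equals the sign of $(Wy)_i$, where zero counts as positive. After a hit, $\xi_i(Wy)_i=|(Wy)_i|$ is at least every hidden term, which proves (i). Also $F(y)\ge0$, so $\Phi(\pi)-\Phi^\star\ge1/(6\sqrt k)>\epsilon$, which proves (ii). There are $M=k$ bits, and (b) follows. \qed

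\end{document}
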